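# Zero Duality Gap Is a Closure Property of the Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained reinforcement learning has zero duality gap when every stationary policy is allowed. In practice the agent is confined to a smaller class, such as a parametrized family or a trust region. We determine exactly which compact classes keep the property in every finite environment, for each discount factor and each number $m$ of constraints. The convex hull of the class must be closed under an explicit family of state-dependent mixtures, and the class must contain the faces of that hull of dimension at most $m$. For convex classes, one constraint detects every failure. Polytopes satisfy the condition only if they do not couple states, but curved classes can couple all states and satisfy it. In particular, Kullback–Leibler trust regions have zero duality gap up to a critical radius, which we compute with its asymptotically sharp constant.

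## 1 Introduction

Lagrangian methods replace a constrained reinforcement learning problem by unconstrained ones with weighted rewards. Paternain, Chamon, Calvo-Fullana and Ribeiro [1] justify this by showing that the duality gap vanishes when all policies are allowed. For parametrized policies they obtain an approximate statement, assuming that the parametrization approximates every policy. They close by suggesting that the exact result might extend to the divergence constraint of Trust Region Policy Optimization (TRPO) [2], because that constraint defines a convex set.

A parametrization and a trust region are both sets of policies, and can be described without knowing the dynamics. This suggests a question: *which sets of policies have zero duality gap whatever the environment?* One might guess the convex sets, or the products over states of convex sets. Both guesses are wrong. We prove the following.

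1. An explicit closure condition, together with a condition on low-dimensional faces, is necessary and sufficient (Theorem 1).
2. The condition fails for state aggregation and for every nontrivial equicontinuous class on a continuous state space. The gap can be as large as the approximation error (Section 4).
3. The extension suggested in [1] holds below a critical radius and fails above it. We find this radius up to a factor $1+o(1)$ (Theorem 2).

### 1.1 Related Work

**Strong duality** for unrestricted policies follows from the convexity of the set of occupation measures [1, 3]. With $m$ constraints, $m$ randomizations suffice [4], and in atomless models none are needed [5, 6]. These results concern particular classes. **Restricted classes** were studied by Müller and Montúfar [7], who show that linear restrictions on single states give polytopes of occupation measures, while coupled restrictions give polynomial inequalities. Bhandari and Russo [8] give sufficient conditions for the absence of suboptimal stationary points. The closest characterization that we know concerns robust MDPs, where only rectangular uncertainty sets are always compatible with dynamic programming [9]. **Small balls** have convex images under regular maps, by a theorem of Polyak [10], who also draws the consequence for duality. His radius depends on the map, whereas ours is uniform over environments and sharp. **Trust regions** are convex in the occupation measure if the divergence is weighted by the state distribution of the new policy [11]. With TRPO's fixed weights, the exact problem has been treated as a difference-of-convex program [12].

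## 2 Constrained Reinforcement Learning over a Policy Class

Fix a set $\mathcal S$ of $n$ states, a finite set $\mathcal A$ of at least two actions, and a discount factor $\gamma\in(0,1)$. Let $\mathcal P$ be the set of stationary policies, and write $\pi_s=\pi(\cdot|s)$. An *environment* $e=(p,\mu)$ consists of a transition kernel and an initial distribution. The occupation measure $\rho=\rho_e(\pi)$ and its state marginal $d=d_e^\pi$ are the unique solution of

$$
\rho(s,a)=d(s)\pi(a|s),\qquad d(s')=(1-\gamma)\mu(s')+\gamma\sum_{s,a}p(s'|s,a)\rho(s,a). \tag{1}
$$

We call $e$ *positive* if all entries of $p$ and $\mu$ are positive. Then $\rho_e$ is a smooth bijection from $\mathcal P$ onto a polytope, with smooth inverse $\rho\mapsto\rho/d$. In the *uniform* environment all these entries equal $1/n$, and $\rho_e(\pi)=\pi/n$.

A *class* is a nonempty compact set $\Pi\subset\mathcal P$. Given rewards $r_0,\dots,r_m$, let $V_i(\pi)=\langle r_i,\rho_e(\pi)\rangle$, which is the discounted return times $1-\gamma$. The primal and dual values are

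$$
P^\star=\max\{V_0(\pi):\pi\in\Pi,\ V_i(\pi)\ge c_i,\ i=1,\dots,m\},
$$

$$
D^\star=\inf_{\lambda\ge0}\ \max_{\pi\in\Pi}\ V_0(\pi)+\sum_{i=1}^m\lambda_i\,(V_i(\pi)-c_i).
$$

By the minimax theorem,

$$
D^\star=\max\{\langle r_0,\rho\rangle:\rho\in\operatorname{conv}\rho_e(\Pi),\ \langle r_i,\rho\rangle\ge c_i,\ i=1,\dots,m\}. \tag{2}
$$

**Definition 1.** A class is *$m$-gap-free* if $P^\star=D^\star$ for every environment and every problem with at most $m$ constraints that some policy in the class satisfies strictly.

For a parametrization we take $\Pi$ to be the closure of its image. This preserves $D^\star$ and cannot decrease $P^\star$, so every gap found below is also a gap of the parametrization.

## 3 Zero Duality Gap Is a Closure Property

Let $\pi\ne\pi'$ and $T=\{s:\pi_s\ne\pi'_s\}$. Their *mixture with log-odds* $x\in\mathbb R^T$ is the policy that agrees with both outside $T$ and plays

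$$
\frac{e^{x_s}\pi_s+\pi'_s}{e^{x_s}+1}\qquad\text{at }s\in T.
$$

In a positive environment, (1) shows that $t\rho_e(\pi)+(1-t)\rho_e(\pi')$ is the occupation measure of the mixture with

$$
x_s=\log\frac{t}{1-t}+\log\frac{d_e^\pi(s)}{d_e^{\pi'}(s)}. \tag{3}
$$

We therefore need to know which ratios $d_e^\pi/d_e^{\pi'}$ can occur. With $y_\pm=\max(\pm y,0)$, define for $s\in T$

$$
M_s^\pm(\tau)=\sum_a\big(e^{x_s}\pi(a|s)-e^\tau\pi'(a|s)\big)_\pm,\qquad
I_s^\pm=\{\tau\in\mathbb R:\ 0<(1-\gamma)M_s^\pm(\tau)<M_s^\mp(\tau)\}.
$$

The function $M_s^+$ is nonincreasing, $M_s^-$ is nondecreasing, and they are equal and positive at $x_s$. Hence $I_s^+$ and $I_s^-$ are open intervals containing $x_s$.

**Definition 2.** The vector $x$, and the corresponding mixture, are *linked* if there is a *pivot* $\tau_0\in[\min x,\max x]$ such that

$$
[\min x,\tau_0]\subset\bigcup_{s\in T}I_s^-,\qquad [\tau_0,\max x]\subset\bigcup_{s\in T}I_s^+ .
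$$

Constant vectors are linked, and adding a constant to $x$ preserves linkedness. By compactness, so do small changes of $(x,\pi,\pi')$ that keep $T$ fixed.

For intuition, regard $x_s$ as the log-odds that an agent seen at $s$ follows $\pi$ rather than $\pi'$. As $\gamma\to1$, both intervals grow to the range spanned by the posterior log-odds after one action at $s$. The definition then asks that these ranges overlap in a chain.

Bounds on ratios of stationary distributions are classical [13]. The next lemma identifies the attainable ratios.

**Lemma 1.** *(a) In a positive environment, the restriction of $\log(d_e^\pi/d_e^{\pi'})$ to $T$ is linked. (b) Up to an additive constant, every linked vector is a limit of such restrictions.*

By (3), Lemma 1 gives the following for every compact $K\subset\mathcal P$:

$$
K\text{ is closed under linked mixtures}\iff\rho_e(K)\text{ is convex for every positive }e. \tag{4}
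$$

This does not yet answer our question. A problem with $m$ constraints sees only $m+1$ linear functions of $\rho$, and gap-free classes need not have convex images. Let $\operatorname{skel}_mK$ denote the union of the faces of dimension at most $m$ of a convex set $K$, where $K$ counts as a face of itself.

**Theorem 1.** *Let $m\ge1$, let $\Pi$ be a class, and let $K=\operatorname{conv}\Pi$. Then $\Pi$ is $m$-gap-free if and only if*

*(i) $K$ is closed under linked mixtures, and*

*(ii) $\operatorname{skel}_mK\subset\Pi$.*

*If either condition fails, a gap occurs in a positive environment. If (i) fails, one constraint suffices.*

**Proof.** Steps 1–3 prove necessity using only positive environments. Steps 4–5 prove sufficiency.

For a reward $r$, let $v^\pi=r_\pi+\gamma p_\pi v^\pi$ be the value function in $e$. Let $J(\pi)=\langle r,\rho_e(\pi)\rangle=(1-\gamma)\langle\mu,v^\pi\rangle$ and $Q(s'|s,a)=(1-\gamma)\mu(s')+\gamma p(s'|s,a)$. Then $v^\pi=r_\pi-J(\pi)+Q_\pi v^\pi$. For a second environment $\tilde e$, average this equation under $d_{\tilde e}^\pi$, which is stationary for $\tilde Q_\pi$. This gives the standard perturbation identity [14]

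$$
\langle r,\rho_{\tilde e}(\pi)\rangle=J(\pi)+\langle\rho_{\tilde e}(\pi),(\tilde Q-Q)v^\pi\rangle. \tag{5}
$$

*Step 1: if $\Pi$ is 1-gap-free and $e$ is positive, then for every $r$ all maximizers of $J$ on $\Pi$ have the same value function.*

Suppose that $\pi^1,\pi^2$ attain the maximum $J^\star$ and have different value functions. The difference has $\mu$-mean zero, so it is not constant. Hence there are states $s_1,s_2$ for which $b(\pi)=v^\pi(s_1)-v^\pi(s_2)$ satisfies $b(\pi^1)>b(\pi^2)$.

Choose $r_1$ with $\langle r_1,\rho_e(\pi^1)\rangle>0>\langle r_1,\rho_e(\pi^2)\rangle$. Keep $\mu$, and perturb the dynamics to

$$
\tilde p(\cdot|s,a)=p(\cdot|s,a)+\eta\,r_1(s,a)(\delta_{s_1}-\delta_{s_2}).
$$

For small $\eta>0$ this environment is positive, and in it $V_1(\pi^1)>0>V_1(\pi^2)$. Let $\bar b=\max_\Pi b$ and $r_0=r-\eta\gamma\bar b\,r_1$. By (5),

$$
V_0(\pi)=J(\pi)+\eta\gamma V_1(\pi)\big(b(\pi)-\bar b\big).
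$$

Under the strictly feasible constraint $V_1\ge0$, we get $P^\star\le J^\star$. Now choose $t\in(0,1)$ with $tV_1(\pi^1)+(1-t)V_1(\pi^2)=0$. By (2),

$$
D^\star\ge J^\star+\eta\gamma\,tV_1(\pi^1)\big(b(\pi^1)-b(\pi^2)\big)>J^\star,
$$

a contradiction.

*Step 2: if $\Pi$ is 1-gap-free, then (i) holds.*

We show that $H_e=\rho_e^{-1}(\operatorname{conv}\rho_e(\Pi))$ is the same set for all positive $e$. Join two positive environments by a segment $e_t$, $t\in[0,1]$, and write $\rho_t=\rho_{e_t}$. Fix $\pi\in H_{e_0}$. Let $\varphi(t)$ be the squared Euclidean distance from $\rho_t(\pi)$ to $\operatorname{conv}\rho_t(\Pi)$. It is Lipschitz, and $\varphi(0)=0$.

Fix $t\in(0,1)$ at which $\varphi$ is differentiable. Write the nearest point as $\rho_t(\bar\pi)=\sum_j\theta_j\rho_t(\pi^j)$, a convex combination with $\pi^j\in\Pi$ and $\theta_j>0$. Use the residual $r=\rho_t(\pi)-\rho_t(\bar\pi)$ as a reward.

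By the optimality condition for projections, every $\pi^j$ maximizes $\langle r,\rho_t(\cdot)\rangle$ on $\Pi$. By Step 1 these policies share a value function $v$. Each $\bar\pi_s$ is a convex combination of the $\pi^j_s$, so $v$ also solves the Bellman equation of $\bar\pi$. Differentiating (5) gives

$$
\sum_j\theta_j\langle r,\dot\rho_t(\pi^j)\rangle=\sum_j\theta_j\langle\rho_t(\pi^j),\dot Qv\rangle=\langle\rho_t(\bar\pi),\dot Qv\rangle=\langle r,\dot\rho_t(\bar\pi)\rangle .
$$

The function $t'\mapsto\|\rho_{t'}(\pi)-\sum_j\theta_j\rho_{t'}(\pi^j)\|^2$ dominates $\varphi$ and equals it at $t$, so their derivatives agree there. Thus

$$
\varphi'(t)=2\langle r,\dot\rho_t(\pi)-\dot\rho_t(\bar\pi)\rangle\le C\|r\|^2=C\varphi(t),
$$

because $\dot\rho_t$ and $\rho_t^{-1}$ are Lipschitz uniformly in $t$. Gronwall's inequality gives $\varphi(1)=0$. Hence $H_{e_0}\subset H_{e_1}$, and equality follows by symmetry.

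In the uniform environment $H_e=K$. So $\rho_e(K)=\operatorname{conv}\rho_e(\Pi)$ for every positive $e$, and (4) gives (i).

*Step 3: if $\Pi$ is $m$-gap-free, then (ii) holds.*

Work in the uniform environment, where the $V_i$ are arbitrary affine functions of $\pi$. Let $G=K\cap\{\ell=0\}$ be an exposed face, with $\ell$ affine and $\ell\le0$ on $K$. Take a strictly feasible problem over $\Pi\cap G$ with at most $m$ constraints and dual value $D_G$.

Over $\Pi$, the same constraints with objective $V_0+N\ell$ have dual value at least $D_G$, and hence primal value at least $D_G$. As $N\to\infty$, the solutions accumulate at a feasible point of $\Pi\cap G$ with $V_0\ge D_G$. So $\Pi\cap G$ has no gap either. Every proper face is reached by a finite chain of exposed faces, so the same holds for all faces $G$.

Extreme points of $K$ lie in $\Pi$. Suppose that $G$ has dimension $k\in\{1,\dots,m\}$ and that $\pi\in G\setminus\Pi$. Choose affine coordinates $\phi_1,\dots,\phi_k$ on $G$ that vanish at $\pi$ and all equal $1$ at some point of $\Pi\cap G$. Maximize $-\sum_i\phi_i$ over $\Pi\cap G$ subject to $\phi_i\ge0$ for all $i$. The primal value is negative by compactness. The dual value is zero, since $\pi\in G=\operatorname{conv}(\Pi\cap G)$. This is a contradiction.

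*Step 4: if (i) holds and $e$ is positive, then $\rho_e(\operatorname{skel}_mK)=\operatorname{skel}_m\rho_e(K)$.*

Fix $\pi\in K$. Let $L_s$ be the space of vectors $z$ supported on state $s$ such that $\pi\pm tz\in K$ for small $t$. Put $L=\bigoplus_sL_s$ and $K_\pi=K\cap(\pi+L)$. By convexity, $K_\pi$ is a neighborhood of $\pi$ in $\pi+L$. We claim that $\rho_e(K_\pi)$ is the smallest face of the convex set $\rho_e(K)$ containing $\rho_e(\pi)$.

Suppose that $\rho_e(\pi)$ lies strictly between $\rho_e(\pi^1)$ and $\rho_e(\pi^2)$, with $\pi^1,\pi^2\in K$. Then $\pi$ is a linked mixture of $\pi^1$ and $\pi^2$. Varying one coordinate $x_s$ slightly keeps the mixture linked, so $\pi^1_s-\pi^2_s\in L_s$ for each $s$. Hence $\pi^1\in K_\pi$.

Conversely, let $\pi^1\in K_\pi$. For small $t>0$, the vector $(1+t)\rho_e(\pi)-t\rho_e(\pi^1)$ solves (1) for the policy with rows $\pi_s-t_s(\pi^1_s-\pi_s)$, where $t_s=O(t)$. This policy lies in $K_\pi$. So $\rho_e(\pi^1)$ belongs to the smallest face, which proves the claim.

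That face is homeomorphic to $K_\pi$, so its dimension does not depend on $e$. Comparing with the uniform environment completes the step.

*Step 5: (i) and (ii) suffice.*

Let $e$ be positive and $\bar\rho\in\operatorname{conv}\rho_e(\Pi)\subset\rho_e(K)$. As in [15], maximize $\langle r_0,\cdot\rangle$ at an extreme point of the slice

$$
\{\rho\in\rho_e(K):\langle r_i,\rho\rangle=\langle r_i,\bar\rho\rangle,\ i=1,\dots,m\}.
$$

This point lies in $\operatorname{skel}_m\rho_e(K)$, since a face of larger dimension has a direction annihilated by $r_1,\dots,r_m$. By Step 4 and (ii), there is $\pi\in\Pi$ with $V_i(\pi)\ge\langle r_i,\bar\rho\rangle$ for $i=0,\dots,m$.

For general $e$, write $\bar\rho=\sum_j\theta_j\rho_e(\pi^j)$ and take positive $e_k\to e$. Apply the above to $\sum_j\theta_j\rho_{e_k}(\pi^j)$, and pass to a limit point of the resulting policies in $\Pi$. By (2), $P^\star=D^\star$. ∎

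For $K=\mathcal P$, condition (ii) asks for the policies with at most $m$ randomizations, so the sufficient class of [4] is also necessary. For convex classes, (ii) is automatic and we simply say *gap-free*.

**Corollary 1.** *For a convex class, the following are equivalent: it is closed under linked mixtures; it is 1-gap-free; it is $m$-gap-free for all $m$; for every positive environment and reward, every local maximum of the return on the class is global.*

## 4 There Is a Price to Pay for Sharing Parameters

The usual ways of coupling states violate condition (i).

**Corollary 2.** *(a) If $\Pi$ is 1-gap-free and $\operatorname{conv}\Pi$ is a polytope, then $\operatorname{conv}\Pi$ is a product over states.*

*(b) On a compact metric state space without isolated points, every equicontinuous family of at least two policies has a positive gap for some strictly feasible one-constraint problem supported on finitely many states.*

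Part (a) covers the state aggregation used in the experiments of [1]. Part (b) covers softmax networks of fixed size with bounded weights and Lipschitz activations.

Following [1], call a set of policies *$\epsilon$-universal* if it comes within $\epsilon$ of every policy in the norm $\max_s\|\cdot\|_1$. In [1] this hypothesis makes the dual value accurate. It has a converse.

**Proposition 1.** *Let $\mathcal A=\{0,1\}$, and let $\Pi$ contain the two policies that always play the same action. Let $\epsilon$ be the least number for which $\operatorname{conv}\Pi$ is $\epsilon$-universal. Then some strictly feasible one-constraint problem with rewards bounded by $2$ has*

$$
D^\star-P^\star\ge\frac{\epsilon}{4}-\frac{1-\gamma}{2}.
$$

## 5 Trust Regions Have Zero Duality Gap up to a Sharp Radius

Nearby positive policies have short intervals $I_s^\pm$, so their linked mixtures stay close to the segment between them. A sufficiently curved class can contain all of these mixtures. We make this into a test.

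A *direction* at a strictly positive policy $\pi$ is a pair $(u,x)$. Here $u\in\mathbb R^{\mathcal S\times\mathcal A}$ is nonzero, each $u_s$ has mean zero under $\pi_s$, and $x\in\mathbb R^T$ with $T=\{s:u_s\ne0\}$. A direction defines the curve

$$
\pi[\varepsilon](a|s)=\pi(a|s)\,\frac{1+\varepsilon(x_s+u_s(a))}{1+\varepsilon x_s},\qquad s\in T,
$$

which is constant outside $T$. The direction is *linked* if Definition 2 holds with $M_s^\pm(\tau)=\sum_a\pi(a|s)(x_s+u_s(a)-\tau)_\pm$.

**Lemma 2.** *Let $B=\{F\le\delta\}$ be a compact set of strictly positive policies, where $F$ is convex, smooth near $B$, and $\min F<\delta$. Consider all $\pi$ with $F(\pi)=\delta$ and all linked directions along which $\frac{d}{d\varepsilon}F(\pi[\varepsilon])$ vanishes at $0$. Let $\Gamma$ be the second derivative there. If $\Gamma>0$ for all of them, $B$ is gap-free. If $\Gamma<0$ for one of them, it is not.*

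Fix a strictly positive policy $\pi^{\rm old}$ and a strictly positive distribution $w$ on $\mathcal S$. The trust region is

$$
B_\delta=\Big\{\pi:\ \sum_sw_s\,\mathrm{KL}(\pi^{\rm old}_s\,\|\,\pi_s)\le\delta\Big\}.
$$

For a positive distribution $q$ on $\mathcal A$ and $u\in\mathbb R^{\mathcal A}$, put $\omega_q(u)=\max u-t$, where the expectile $t$ [16] solves $(1-\gamma)\mathbb E_q(u-t)_+=\mathbb E_q(u-t)_-$. For a direction, $I_s^\pm$ has length $\omega_{\pi_s}(\pm u_s)$. Define

$$
\kappa_s=\max_{u\text{ nonconstant}}\frac{\omega_{\pi_s^{\rm old}}(u)^2}{w_s\operatorname{Var}_{\pi^{\rm old}_s}(u)},\qquad \kappa=\sum_s\kappa_s,\qquad\beta=\max_s\frac{\kappa_s}{\kappa}.
$$

Since $\pi$ denotes policies, we write $\varpi=3.14159\ldots$ for the circle constant.

**Theorem 2.** *(a) The trust region $B_\delta$ is gap-free whenever*

$$
0<\delta\le\frac{\varpi^2}{8\kappa\,(1+11\sqrt\beta)^2}.
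$$

*(b) For every $\eta>0$ there is $\beta_0>0$, depending only on $\eta$, such that $B_\delta$ is not 1-gap-free whenever $\beta\le\beta_0$ and*

$$
\delta\ge(1+\eta)\frac{\varpi^2}{8\kappa}.
$$

For two actions and uniform $w$ and $\pi^{\rm old}$, we have $\kappa_s=4n/(2-\gamma)^2$ and $\beta=1/n$. The critical radius is then

$$
(1+o(1))\,\frac{\varpi^2(2-\gamma)^2}{32\,n^2}\qquad(n\to\infty).
$$

Dualizing the divergence constraint as well cannot repair (b), because it cannot lower the dual value.

In TRPO the weights are tied to the environment by $w=d_e^{\pi^{\rm old}}$. Part (a) covers this case as it stands. Part (b) carries over if the discount factor may change.

**Proposition 2.** *If $B_\delta$ is not gap-free, then it has a one-constraint gap in an environment with $d_e^{\pi^{\rm old}}=w$, for some discount factor.*

Thus $\varpi^2/(8\kappa)$ is also the asymptotic critical radius for TRPO's own region when all discount factors are allowed. Here $\kappa_s$ is replaced by its increasing limit as $\gamma\to1$, which is $w_s^{-1}\max_{a\ne a'}\big[1/\pi^{\rm old}(a|s)+1/\pi^{\rm old}(a'|s)\big]$.

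## 6 Example

Take two states and two actions, and write $\pi(1|s)=(1+y_s)/2$. Consider the disc $F=y_1^2+y_2^2\le R^2$ with $0<R<1$. We show that it is gap-free for every discount factor exactly when $R\le\sqrt2/3$.

By symmetry and scaling, it suffices to consider boundary points with $y_1,y_2\ge0$ and velocity $\dot y=(y_2,-y_1)$. Then $\Gamma=2R^2-4y_1y_2(x_1-x_2)$, which is positive unless $y_1y_2>0$ and $x_1>x_2$. In that case the direction is linked for some $\gamma$ exactly when

$$
x_1-x_2<\max u_2-\min u_1=\frac{y_1}{1-y_2}+\frac{y_2}{1-y_1}.
$$

With $\sigma=y_1+y_2$, this reads

$$
\frac\Gamma2>R^2-\frac{(\sigma^2-R^2)(\sigma-R^2)}{1-\sigma+(\sigma^2-R^2)/2}.
$$

At $y_1=y_2=y$ the right side equals $R^2(1-3y)/(1-y)$, which is negative when $R>\sqrt2/3$. If $R\le\sqrt2/3$, then $\sigma<1$, so the right side decreases in $\sigma$ and is nonnegative throughout. Lemma 2 gives the claim.

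For such $R$, Theorem 1 also applies to the boundary circle. This one-parameter family is not convex, not a product, and far from universal. Yet it has zero duality gap for every strictly feasible problem with one constraint. For some problem with two constraints it has a gap.

## 7 Discussion

Whether a class always has zero duality gap can be decided from its shape. The discount factor enters only through the intervals $I_s^\pm$, and the number of constraints only through the faces that the class must contain.

The characterization concerns finite state and action spaces, and it is a worst-case statement: a class that fails it may have no gap in a particular environment. Apart from Proposition 1, we have not estimated the size of the gap. We also leave open the sharp trust-region radius when the weights are on-policy and the discount factor is fixed at the same time.

## A Proofs

**Proof of Lemma 1.** Put

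$$
g_s^\pm=\gamma M_s^\pm-(M_s^\pm-M_s^\mp)_+=\min\{\gamma M_s^\pm,\ M_s^\mp-(1-\gamma)M_s^\pm\}.
$$

The function $g_s^\pm$ is continuous and is positive exactly on $I_s^\pm$. Moreover, $g_s^+$ vanishes to the right of $I_s^+$, and $g_s^-$ vanishes to the left of $I_s^-$.

(a) Write $\rho,d$ and $\rho',d'$ for the measures of $\pi$ and $\pi'$. Define $x_s=\log(d(s)/d'(s))$ and $g_s^\pm$ on all of $\mathcal S$, and note that $g_s^\pm\le0$ outside $T$. Let $0\le\tau\le\max_{\mathcal S}x$ and $f=\rho-e^\tau\rho'$.

The set $U=\{s:x_s\ge\tau\}$ is nonempty. The vector $f$ is nonzero with nonpositive sum, so it has a negative entry. By (1) and the positivity of $p$,

$$
\|(d-e^\tau d')_+\|_1=(1-\gamma)(1-e^\tau)\mu(U)+\gamma\sum_{s,a}f(s,a)\,p(U|s,a)<\gamma\|f_+\|_1 .
$$

This says that $\sum_sd'(s)g_s^+(\tau)>0$, so $\tau\in I_s^+$ for some $s\in T$. Exchanging $\pi$ and $\pi'$ shows that the $I_s^-$ cover $[\min_{\mathcal S}x,0]$. The point of $[\min_Tx,\max_Tx]$ nearest to $0$ is therefore a pivot.

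(b) First, some coordinate of $x$ is a pivot. Indeed, a pivot $\tau_0$ lies in some $I_s^+$. If $x_s\le\tau_0$, then $[x_s,\tau_0]\subset I_s^+$. Otherwise $0<M_s^-\le M_s^+$ on $[\tau_0,x_s]$, so this interval lies in $I_s^-$. In both cases $x_s$ is a pivot.

Let $x_o$ be the smallest coordinate that is a pivot, and translate so that $x_o=0$. Choose $\eta>0$ with $[-\eta,\eta]\subset I_o^+\cap I_o^-$.

We build weights $q$ on $T$ one state at a time, starting from $q=\delta_o$. Let $b^+=\max_{q_s>0}\sup I_s^+$ and $b^-=\min_{q_s>0}\inf I_s^-$. We maintain

$$
\sum_sq_sg_s^+>0\ \text{ on }[-\eta,b^+),\qquad\sum_sq_sg_s^->0\ \text{ on }(b^-,\eta]. \tag{6}
$$

The first sum vanishes on $[b^+,\infty)$ and the second on $(-\infty,b^-]$.

A new state $s$ with $\inf I_s^+<b^+$ and $\sup I_s^->b^-$ can be given any small enough positive weight. Within $[-\eta,\infty)$, the function $g_s^+$ can be negative only on the compact set $[-\eta,\inf I_s^+]$, where the old sum is positive. Also, $g_s^+$ is positive on any newly added part of $[-\eta,b^+)$. The other side is symmetric.

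While some state of $T$ has zero weight, such a state exists:

- If $b^+\le\max x$, then $b^+\in I_s^+$ for some $s$, which must have zero weight. We have $x_s\ge0$, since otherwise $[x_s,0]\subset I_s^+$ and $x_s$ would be a smaller pivot. So $\sup I_s^->0>b^-$.
- If $b^+>\max x$ and $b^-\ge\min x$, then $b^-\in I_s^-$ for some $s$ of zero weight, and $\inf I_s^+<x_s<b^+$.
- Otherwise every $x_s$ lies in $(b^-,b^+)$, and any remaining state qualifies.

We obtain $q>0$ on $T$ satisfying (6). Normalize it to a probability vector and extend it by zero to $\mathcal S$. If the added weights were small enough, $c=\log\sum_sq_se^{x_s}$ lies in $[-\eta,\eta]$. Set $d'=q$, $d=e^{x-c}q$, $\rho=d\pi$ and $\rho'=d'\pi'$. With $k=e^{\tau-c}$, the nonnegativity of the two sums gives

$$
\|(d-kd')_+\|_1\le\gamma\|(\rho-k\rho')_+\|_1\quad(k\ge1),\qquad
\|(d-kd')_-\|_1\le\gamma\|(\rho-k\rho')_-\|_1\quad(0<k\le1). \tag{7}
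$$

We now use Blackwell's theorem on dichotomies [17]. For probability vectors $\nu,\nu'$ on one finite set and $d,d'$ on another, a single Markov kernel sends $\nu$ to $d$ and $\nu'$ to $d'$ if and only if $\|d-kd'\|_1\le\|\nu-k\nu'\|_1$ for all $k>0$. Both differences have total mass $1-k$, so one may compare either their positive parts or their negative parts.

By (7), the theorem applies to $\nu=(\gamma\rho,1-\gamma)$ and $\nu'=(\gamma\rho',1-\gamma)$ on $(\mathcal S\times\mathcal A)\cup\{*\}$. Call the rows of the resulting kernel $p(\cdot|s,a)$ and $\mu$. Then (1) holds for both policies, so this environment realizes $x-c$ on $T$. Approximating it by positive environments completes the proof. ∎

**Proof of Corollary 1.** Theorem 1 gives the equivalence of the first three statements. They imply the fourth, because $\rho_e$ is a homeomorphism from the class onto a convex set on which the return is linear.

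If they fail, there is a gap in a positive environment under one strictly feasible constraint, which we may write as $V_1\ge0$. Let $\mathcal L=V_0+\lambda^\star V_1$, with $\lambda^\star$ dual optimal. Because of the gap, no maximizer of $\mathcal L$ has $V_1=0$.

A solution of (2) is a convex combination of occupation measures of maximizers, so some maximizer has $V_1>0$. The gap then forces $\lambda^\star>0$, and complementary slackness gives a maximizer with $V_1<0$.

For small $\eta>0$, the maximum of $\mathcal L-\eta V_1$ over $\{V_1\ge0\}$ is thus attained where $V_1>0$, and it is below $D^\star$. It is a local maximum on the class, while the global maximum exceeds $D^\star$. ∎

**Proof of Corollary 2.** (a) By Step 4, the direction space of every face of $K$ is a direct sum over states. So the affine hull of $K$ is a product, and the direction space of a facet differs from that of $K$ in just one summand. Within the affine hull, each facet inequality therefore involves one state.

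(b) Suppose that two members $\pi,\pi'$ differ at $s^*$. There are an action $a$ and $c>0$ with $\pi(a|s)>e^c\pi'(a|s)$ near $s^*$. Restrict the family to distinct states $s_{-N},\dots,s_N$ in a small ball around $s^*$, and put $x_{s_j}=jc$. Since $[x_s,x_s+c]\subset I_s^+$, the vector $x$ is linked with pivot $\min x$.

As $N$ grows and the ball shrinks, the mixture tends to $\pi_{s^*}$ at $s_N$ and to $\pi'_{s^*}$ at $s_{-N}$. It eventually violates the common modulus of continuity, which the closed convex hull inherits. So (i) fails. ∎

**Proof of Proposition 1.** Assume $\epsilon>0$. Distance to a convex set is convex, so some deterministic policy $\sigma:\mathcal S\to\{0,1\}$ is at distance $\epsilon$ from $\operatorname{conv}\Pi$. By the minimax theorem, there is a state distribution $\nu$ under which every $\pi\in\Pi$ disagrees with $\sigma$ with probability at least $\epsilon/2$. The two constant policies show that $\nu$ charges both sets $\{\sigma=a\}$. Let $\nu_a$ be the conditional distributions, and set

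$$
p(\cdot|s,a)=\nu_a,\quad\mu=\tfrac12(\nu_0+\nu_1),\quad r_1=2\sigma(s)-1,\quad r_0=-\mathbf 1[a\ne\sigma(s)]-r_1,\quad c_1=0.
$$

Then $d_e^\pi=\frac{1+V_1}{2}\nu_1+\frac{1-V_1}{2}\nu_0$. Every feasible policy therefore has $V_0\le-\frac{1-V_1}{2}\cdot\frac\epsilon2-V_1\le-\frac\epsilon4$. The constant policies have $V_1=\pm\gamma$, and their values $V_0$ average to $-(1-\gamma)/2$. Now apply (2). ∎

**Proof of Lemma 2.** Let $\Lambda(t)=\log\frac{1+\varepsilon t}{1-\varepsilon t}$, with $\varepsilon>0$ small. The mixture of $\pi[\varepsilon]$ and $\pi[-\varepsilon]$ with log-odds $\Lambda(x_s)$ is $\pi$. Moreover,

$$
e^{\Lambda(x_s)}\pi[\varepsilon]_s-e^{\Lambda(t)}\pi[-\varepsilon]_s=\frac{2\varepsilon\,\pi_s\,(x_s+u_s-t)}{(1-\varepsilon x_s)(1-\varepsilon t)} .
$$

Hence this mixture is linked if and only if the direction $(u,x)$ is linked.

Suppose that $\Gamma>0$ always. Fix a positive $e$ and let $U=\{F<\delta\}$. Consider the pairs in $U\times U$ for which the segment between their occupation measures stays in $\rho_e(U)$. They form a nonempty open set.

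This set is also closed in $U\times U$. Otherwise, along a limiting segment $\rho_t$, the function $F$ would attain its maximum $\delta$ at an interior point. Near that point the policies are $\pi[\varepsilon]$, with $x=\dot d/d$ and $x+u=\dot\rho/\rho$. Here $u\ne0$ because the segment is not constant, and the direction is linked by Lemma 1(a). This contradicts $\Gamma>0$.

Since $U\times U$ is connected, $\rho_e(U)$ is convex, and so is its closure $\rho_e(B)$. By (4) and Theorem 1, $B$ is gap-free.

If $\Gamma<0$ for some direction, then $\pi[\pm\varepsilon]\in U$ for small $\varepsilon$. Take $\hat\pi\in U$ and add the same small positive multiple of $\pi-\hat\pi$ to both policies. They remain in $U$ and their mixture remains linked. By the convexity of $F$, the mixture leaves $B$. So (i) fails. ∎

**Proof of Theorem 2.** Let $F$ be the weighted divergence, and let $\mathbb E_s$ denote expectation under $\pi^{\rm old}_s$. For a direction put $E_s=w_s\mathbb E_su_s^2$ and $\bar u_s=\mathbb E_su_s$. The first derivative of $F(\pi[\varepsilon])$ at $0$ is $-\sum_sw_s\bar u_s$, and

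$$
\Gamma=\sum_sE_s+2\sum_sw_sx_s\bar u_s. \tag{8}
$$

We use two properties of $\omega$. The expectile is at most the mean, so $\max u-\mathbb E_qu\le\omega_q(u)$. Next, the equation defining the expectile reads $\min_\phi\mathbb E_q[\phi\,(u-t)]=0$, with $\phi$ ranging over $[1-\gamma,1]^{\mathcal A}$. This gives the usual dual formula $\omega_q(u)=\max_\phi\mathbb E_q[\phi\,(\max u-u)]/\mathbb E_q\phi$. Therefore

$$
\omega_{q'}(u)\le\frac{\max(q'/q)}{\min(q'/q)}\,\omega_q(u). \tag{9}
$$

*(a)* Let $F(\pi)=\delta$. Put $b=\sqrt\beta$, $\zeta_s=\pi_s/\pi_s^{\rm old}-1$ and $Z=(\kappa\sum_sw_s\mathbb E_s\zeta_s^2)^{1/2}$. Since $\mathbb E_s\zeta_s=0$, the first property applied to $\pm\zeta_s$ gives $|\zeta_s|\le Zb$.

The inequality $z-\log(1+z)\ge z^2/(2(1+|z|))$ gives $\kappa\delta\ge Z^2/(2(1+Zb))$. The right side increases in $Z$, and at $Z=\varpi/(2(1+10b))$ it exceeds $\varpi^2/(8(1+11b)^2)$. Hence

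$$
Z\le\frac{\varpi}{2(1+10b)},\qquad L:=\frac{1+Zb}{1-Zb}\le\frac{1+11.6b}{1+8.4b}. \tag{10}
$$

Take a linked direction with pivot $\tau_0$ and $\sum_sw_s\bar u_s=0$. Scale $(u,x)$ so that $\sum_sE_s=1$. By (9), both intervals $I_s^\pm$ have length at most $h_s:=L\sqrt{\kappa_sE_s}$, and $h_s\le h:=Lb\sqrt\kappa$.

Let $J_s=I_s^+$ if $x_s\ge\tau_0$, and $J_s=I_s^-$ otherwise. These intervals cover the part of $[\min x,\max x]$ outside $[\tau_0-h,\tau_0+h]$. Collapse the latter interval with the map

$$
\Phi(\tau)=\tau_0+\operatorname{sign}(\tau-\tau_0)\,(|\tau-\tau_0|-h)_+ ,
$$

which is monotone, is 1-Lipschitz, and moves points by at most $h$. Write $\Phi([\min x,\max x])=[c-X,c+X]$. The intervals $\Phi(J_s)$ cover this set except possibly for one point.

Let $y_s\le X$ be the distance from $c$ to $\Phi(J_s)$, so that $|x_s-c|\le y_s+2h$. Cover the half disc over $[c-X,c+X]$ by rectangles with bases $\Phi(J_s)$. Comparing areas and applying Cauchy–Schwarz,

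$$
\frac{\varpi X^2}{2}\le\sum_sh_s\sqrt{X^2-y_s^2}\le L\sqrt\kappa\,\Big(X^2-\sum_sE_sy_s^2\Big)^{1/2}.
$$

It follows that $\sum_sE_sy_s^2\le X^2-\varpi^2X^4/(4L^2\kappa)\le L^2\kappa/\varpi^2$. Consequently

$$
\Big(\sum_sE_s(x_s-c)^2\Big)^{1/2}\le L\sqrt\kappa\,\Big(\frac1\varpi+2b\Big).
$$

Since $\sum_sw_s\bar u_s=0$, we may replace $x_s$ by $x_s-c$ in (8). Also $\bar u_s=-\mathbb E_s[\zeta_su_s]$, because $u_s$ has mean zero under $\pi_s$. Cauchy–Schwarz and (10) now give

$$
\Gamma\ge1-2ZL\Big(\frac1\varpi+2b\Big)\ge1-\frac{(1+6.3b)(1+11.6b)}{(1+10b)(1+8.4b)}>0 .
$$

Lemma 2 proves (a).

*(b)* It suffices to take $\eta<1/2$ and to prove the statement with $(1+2\eta)^3$ in place of $1+\eta$. The construction makes the inequalities in (a) nearly tight.

Let $\psi(y)=\sqrt{1-y^2}$ and $0<\theta<1$. Let $\xi$ be the quantile function of the density $\psi/C$ on $[-\theta,\theta]$, where $C=\int_{-\theta}^\theta\psi$. It is smooth, increasing, and antisymmetric about $1/2$. As $\theta\to1$,

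$$
\alpha_1:=\int_0^1\xi'^2=C\int_{-\theta}^\theta\frac{dy}{\psi}\to\frac{\varpi^2}{2},\qquad
\alpha_2:=\int_0^1\xi^2\xi'^2=C\int_{-\theta}^\theta\frac{y^2\,dy}{\psi}\to\frac{\varpi^2}{4}.
$$

Fix $\theta$ with $\alpha_1^2/\alpha_2\le(1+\eta)\varpi^2$, and put $c=(1+2\eta)\alpha_1/(2\alpha_2)$. From now on, limits are taken as $\beta\to0$, at rates that depend only on $\eta$.

Set one state aside. Divide $[0,1]$ into consecutive closed intervals, one for each other state, with lengths proportional to $\kappa_s$. Let $J_s$ be their images under $\xi$, with lengths $h_s$ and midpoints $m_s$. Riemann sums give

$$
\kappa\sum_s\frac{h_s^2}{\kappa_s}\to\alpha_1,\qquad\kappa\sum_s\frac{m_sh_s^2}{\kappa_s}\to0,\qquad\kappa\sum_s\frac{m_s^2h_s^2}{\kappa_s}\to\alpha_2 .
$$

Translate all the $J_s$ by $o(1)$ so that the middle sum is exactly zero. Let $\tau_0$ be an endpoint of one of them nearest to $0$. Put $\sigma_s=+1$ if $J_s$ lies to the right of $\tau_0$, and $\sigma_s=-1$ otherwise.

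Choose $\hat u_s$ attaining $\kappa_s$, normalized by $\mathbb E_s\hat u_s=0$ and $\omega_{\pi^{\rm old}_s}(\hat u_s)=1$. Then $w_s\mathbb E_s\hat u_s^2=1/\kappa_s$, and the first property of $\omega$ applied to $\pm\hat u_s$ gives $|\hat u_s|\le1$. With $y_s=c\,m_sh_s=o(1)$, define

$$
\pi_s=\pi_s^{\rm old}\,(1+y_s\sigma_s\hat u_s),\qquad u_s=(1+\eta)\,h_s\Big(\sigma_s\hat u_s-\frac{y_s}{w_s\kappa_s}\Big).
$$

Then $u_s$ has mean zero under $\pi_s$. Using $w_s\kappa_s\ge1$,

$$
w_s\bar u_s=-(1+\eta)\,c\,\frac{m_sh_s^2}{\kappa_s},\qquad E_s=(1+o(1))(1+\eta)^2\frac{h_s^2}{\kappa_s}.
$$

In particular $\sum_sw_s\bar u_s=0$.

By (9), the interval $I_s^{\sigma_s}$ has length $(1+\eta+o(1))h_s$. We can thus choose $x_s$ so that $I_s^{\sigma_s}\supset J_s$, and then $|x_s-m_s|\le2h_s$. The intervals $I_s^+$ with $\sigma_s=+1$ have a connected union, which contains $\tau_0$ and $\max x$. The symmetric statement holds on the left, so the direction is linked. By (8),

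$$
\kappa\Gamma\to(1+\eta)^2\alpha_1-2(1+\eta)c\,\alpha_2=-\eta(1+\eta)\alpha_1<0 .
$$

The contribution of these states to $\kappa F(\pi)$ is

$$
(1+o(1))\,\kappa\sum_s\frac{y_s^2}{2\kappa_s}\to\frac{c^2\alpha_2}{2}<(1+2\eta)^3\frac{\varpi^2}{8}\le\kappa\delta .
$$

At the state set aside, put $u_s=0$ and choose $\pi_s>0$ so that $F(\pi)=\delta$. This is possible because its divergence takes every value in $[0,\infty)$. Lemma 2 proves (b). ∎

**Proof of Proposition 2.** Take a one-constraint gap in a positive environment $e$, with $Q$ as in (5). Fix $c_0\in(P^\star,D^\star)$. Choose $\theta_s\in(0,1]$ proportional to $d_e^{\pi^{\rm old}}(s)/w_s$, and put

$$
Q'(\cdot|s,a)=\theta_sQ(\cdot|s,a)+(1-\theta_s)\delta_s .
$$

This kernel is positive, so it equals $(1-\gamma')\mu'+\gamma'p'$ for uniform $\mu'$, some $\gamma'<1$ and some kernel $p'$. The new occupation measure of any $\pi$ is proportional to $\rho_e(\pi)(s,a)/\theta_s$. In particular, $\pi^{\rm old}$ has state marginal $w$.

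With rewards $\theta_s(r_i(s,a)-c_i)$, the new values are $(V_i(\pi)-c_i)/z(\pi)$ for $i=0,1$, where $z(\pi)>0$. Impose the constraint with threshold $0$. It remains strictly feasible, and the primal value is negative. Reweighting an optimal convex combination in (2) proportionally to $z$ gives a feasible combination with positive objective. So the dual value is positive. ∎
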